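\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{Theorem}{Theorem}

\title{\LARGE \bf Limits of Within-Horizon Conditions for the Greedy Strategy in String Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a function over strings of length at most $K$. The classical hypotheses under which the greedy strategy attains the factor $\beta_K=1-(1-1/K)^K$ involve longer strings. Liu, Chong, and Pezeshki obtained the same factor from hypotheses within the horizon, but one of these refers to an optimal string. We study the cost of removing this reference. We allow any family of conditions that follow from the classical hypotheses, each restricting the values of the objective at $m\ge4$ fixed strings of length at most $K$. Such a family can guarantee the factor $\beta_K$ if and only if $m\ge K+2$. It can guarantee $1-e^{-1}$ in the limit if and only if $m\ge(1-o(1))K$. If the conditions need only hold for monotone submodular set functions, the threshold $K+2$ is unchanged, and the best guarantee is $\beta_K-(1+o(1))L^2/(2em^2)$ as $L=\ln\min\{m,K/m\}\to\infty$. For fixed $m$, such conditions do not give the factor $1-e^{-1}$ to any algorithm making $2^{o(K)}$ evaluations.
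\end{abstract}

\section{Introduction}

Many sequential decision problems ask for a best string of actions over a fixed number of stages. Let $\bbA$ be a finite set of actions, $\bbA^*$ the set of finite strings over $\bbA$, and $K\ge3$ the horizon. Given a real-valued objective $f$, the problem is
\begin{equation}\label{eq:problem}
\text{maximize } f(M)\quad\text{over } M\in\bbA^*,\ |M|\le K.
\end{equation}
The greedy strategy appends, at each stage, an action of largest immediate gain. For monotone submodular set functions it attains the fraction
\[
\beta_K=1-\theta^K,\qquad \theta=1-1/K,
\]
of the optimum \cite{NWF}. The same holds for string functions that are prefix and postfix monotone and have diminishing returns \cite{SG}, \cite{ZCPM}.

Liu, Chong, and Pezeshki \cite{LCP15} observed that these hypotheses constrain $f$ on strings that play no part in \eqref{eq:problem}. They sought weaker hypotheses that mention only strings of length at most $K$, and proved that $K$-submodularity and $K$-GO-concavity suffice. Both consist of inequalities among at most four values of $f$. However, $K$-GO-concavity is stated in terms of an optimal string, which is unknown, and it does not follow from the classical hypotheses.

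Can it be replaced by short conditions that do follow from the classical hypotheses and do not refer to an optimal string? In this paper, we show that it cannot, and we measure how long the conditions must be. The number of conditions and their form are unrestricted. We limit only the number $m$ of values that one condition may mention.

We prove that $m=K+2$ is the exact threshold for the factor $\beta_K$, and that a constant is lost whenever $m\le\mu K$ with $\mu<1$ fixed. For conditions that need only hold for set functions, we find the asymptotic loss, including its leading constant, when $m$ and $K/m$ are both large. We then apply these results to $K$-GO-concavity, and show that for fixed $m$ other algorithms also lose a constant.

\section{Review of Related Work}

We first fix notation, and then recall the bounds with which our results are to be compared.

\subsection{Strings and Submodularity}

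We write $M\oplus N$ for concatenation, $M\preceq N$ if $M$ is a prefix of $N$, and $a^t$ for $t$ copies of the action $a$. The \emph{gain} of an action $c$ at $M$ is $\Delta_f(M,c)=f(M\oplus c)-f(M)$. Let $\cS$ be the class of functions $f:\bbA^*\to\bbR$ with $f(\varnothing)=0$ that have the following properties for strings of all lengths:
\begin{itemize}
\item[i.] \emph{prefix monotonicity}: $f(M\oplus N)\ge f(M)$;
\item[ii.] \emph{diminishing returns}: $\Delta_f(M,c)\ge\Delta_f(N,c)$ if $M\preceq N$;
\item[iii.] \emph{postfix monotonicity}: $f(M\oplus N)\ge f(N)$.
\end{itemize}
These are the \emph{classical hypotheses}. As in \cite{LCP15}, $f$ is \emph{$K$-submodular} if i and ii hold whenever all strings involved have length at most $K$.

A set function gives a string function by evaluation at the set of actions that occur. Let $\cP$ be the class obtained in this way from monotone submodular set functions that vanish at the empty set. Then $\cP\subseteq\cS$.

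\subsection{Bounds for the Greedy Strategy}

A string $G_K=(g_1,\ldots,g_K)$ with prefixes $G_i$ is \emph{greedy} if each $g_{i+1}$ maximizes $\Delta_f(G_i,\cdot)$; ties are broken arbitrarily. A $K$-submodular function has an optimal string $O_K=(o_1,\ldots,o_K)$ of full length, whose prefixes we denote by $O_i$.

\begin{Theorem}[\cite{NWF}, \cite{SG}, \cite{ZCPM}]\label{thm:classical}
If $f\in\cS$, then $f(G_K)\ge\beta_Kf(O_K)$. The factor is tight, even for $f\in\cP$.
\end{Theorem}

\begin{Theorem}[\cite{LCP15}]\label{thm:LCP}
Let $f$ be $K$-submodular with $f(\varnothing)=0$. Suppose that $f$ is $K$-GO-concave, meaning that for $1\le i<K$,
\begin{equation}\label{eq:GO}
f(G_i\oplus(o_{i+1},\ldots,o_K))\ge\tfrac iKf(G_i)+\tfrac{K-i}Kf(O_K).
\end{equation}
Then $f(G_K)\ge\beta_Kf(O_K)$.
\end{Theorem}

Later work gives computable instance-dependent bounds within the horizon \cite{VLCP}, and studies when a submodular function on the feasible sets extends to larger sets \cite{LCP19}.

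The closest earlier ideas come from property testing. Seshadhri and Vondr\'ak \cite{SV} showed that a partial function can fail to have a submodular extension without any small obstruction; see also \cite{BK}. Chakrabarty and Huang \cite{CH} constructed a function that is not a coverage function but agrees with one on every small family of sets. We use the same notion of local agreement. Those results concern membership in a class. Our examples must in addition violate the greedy bound, and we match them with performance guarantees.

\section{Main Results}

Let $\cC$ be $\cS$ or $\cP$, let $m\ge4$, and let $f$ be defined on strings of length at most $K$.
\begin{itemize}
\item[i.] An \emph{$m$-value condition} has the form $(f(T_1),\ldots,f(T_m))\in\Omega$, where the $T_l$ are fixed strings of length at most $K$ and $\Omega\subseteq\bbR^m$ is arbitrary. It is \emph{valid} for $\cC$ if all members of $\cC$ on the action set $\bbA$ satisfy it.
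\item[ii.] $f$ is \emph{$m$-consistent} with $\cC$ if, for any $m$ strings of length at most $K$, some member of $\cC$ agrees with $f$ on all of them. We call these strings \emph{tests}.
\item[iii.] $\rho_\cC(K,m)$ is the infimum of $f(G_K)/f(O_K)$ over all action sets, all $f$ that are $m$-consistent with $\cC$ and have $f(O_K)>0$, and all greedy strings.
\end{itemize}
The smallest valid $\Omega$ is the set of tuples attained by $\cC$. Hence $f$ is $m$-consistent exactly when it satisfies every valid $m$-value condition, and $\rho_\cC(K,m)$ is the best greedy guarantee that any family of such conditions can give. It is nondecreasing in $m$, and
\[
\rho_\cS(K,m)\le\rho_\cP(K,m)\le\beta_K .
\]
Because $m\ge4$, an $m$-consistent $f$ is $K$-submodular and has $f(\varnothing)=0$. In particular, for $i<K$ and $|B|\le K-i$,
\begin{equation}\label{eq:block}
f(G_i\oplus B)-f(G_i)\le|B|\,(f(G_{i+1})-f(G_i)).
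\end{equation}

In each example below, $\bbA$ is the disjoint union of a set $Q$ of $K$ actions and a set $D$. A set $S$ has \emph{type} $(x,y)=(|S\cap Q|,|S\cap D|)$. If the sequences $u_q$, $q\in Q$, are nonnegative, nonincreasing, and convex, with $u_q(0)=1$, then
\begin{equation}\label{eq:H}
H(S)=1-\frac1K\sum_{q\in Q\setminus S}u_q(y)
\end{equation}
belongs to $\cP$. Indeed, the gains of new actions are $u_q(y)/K$ and $\frac1K\sum_{q\in Q\setminus S}(u_q(y)-u_q(y+1))$, which are nonnegative and do not increase with $S$.

\subsection{The Exact Threshold}

\begin{Theorem}\label{thm:threshold}
For $m\ge4$,
\[
\rho_\cS(K,m)\ge1-\theta^{\min\{K,m-2\}}.
\]
Moreover, $\rho_\cP(K,K+1)<\beta_K$. Thus, for either class, $\rho_\cC(K,m)=\beta_K$ if and only if $m\ge K+2$.
\end{Theorem}

\begin{proof}
The first part is the classical argument with a count of its terms. Let $f$ be $m$-consistent with $\cS$ and let $i<K$. Every $\varphi\in\cS$ satisfies $\varphi(O_K)\le\varphi(G_i\oplus O_K)$, and hence
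\begin{equation}\label{eq:splice}
\varphi(O_K)\le\varphi(G_i\oplus O_{K-i})+\sum_{j>K-i}\Delta_\varphi(G_i,o_j).
\end{equation}
This mentions at most $i+3$ strings, all within the horizon. It therefore holds for $f$ when $i\le m-3$. With \eqref{eq:block}, it gives
\[
f(O_K)-f(G_{i+1})\le\theta\,(f(O_K)-f(G_i)),
\]
and the first claim follows by iteration and monotonicity.

For the second claim, take $|D|=K$ and a small $\delta>0$. Give a set of type $(x,y)$, $x+y\le K$, the value
\[
f(x,y)=1-(1-x/K)\theta^y,
\]
except that $\delta$ is subtracted at the types $(1,K-1)$ and $(0,K)$. Since $f(1,y)=f(0,y+1)$, any listing of $D$ is greedy. Its value is $\beta_K-\delta$, whereas $f(Q)=1$.

Fix $K+1$ tests. In \eqref{eq:H}, put $u_q(y)=\theta^y$ for $y\le K-2$, and put
\[
u_q(K-1)=\theta^{K-1}+\delta_q,\qquad u_q(K)=\theta^K+\delta .
\]
There are three cases.
\begin{itemize}
\item Some $q^*\in Q$ lies in no test of type $(1,K-1)$. Take $\delta_q=-K\delta$ for $q\ne q^*$, and $\delta_{q^*}=K(K-1)\delta$.
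\item No test has type $(0,K-1)$. Take $\delta_q=K\delta/(K-1)$ for all $q$.
\item Otherwise, $K$ tests have type $(1,K-1)$ and the remaining one has type $(0,K-1)$. Use $S\mapsto f(0,\min\{|S|,K\})$ in place of $H$.
\end{itemize}
In each case the chosen function agrees with $f$ on the tests. The sequence $\theta^y$ is positive, strictly decreasing, and strictly convex. So for small $\delta$, depending only on $K$, the $u_q$ are admissible in \eqref{eq:H}, and the third function is a nondecreasing concave function of $|S|$. All three functions then lie in $\cP$.
\end{proof}

\subsection{A Constant Loss for Strings}

For the class $\cS$, even the limiting factor $1-e^{-1}$ requires almost $K$ values per condition.

\begin{Theorem}\label{thm:string}
For every $\mu\in(0,1)$,
\[
\limsup_{K\to\infty}\rho_\cS(K,\lfloor\mu K\rfloor)\le1-e^{-1}-\frac{(1-\mu)^3}{340}.
\]
If $m=o(K)$, then $\limsup\rho_\cS(K,m)<0.621$. For any sequence $m=m(K)\ge4$, we have $\rho_\cS(K,m)\to1-e^{-1}$ if and only if $\liminf m/K\ge1$.
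\end{Theorem}

\begin{proof}
\emph{The objective.} Let $D=\{a,b\}$, choose an integer $1\le R<K$, and put $k=K-R$, $p=\theta^k/K$, and
\[
\kappa=\frac p{R+(R+m)K/k},\qquad\sigma=p-\kappa R .
\]
Thus
\begin{equation}\label{eq:sigma}
\sigma=\kappa(R+m)K/k .
\end{equation}
Let $u(i)=\theta^i$ for $i\le k$, and $u(i)=\theta^k-\sigma\min\{i-k,K\}$ for $i>k$. This sequence is convex and nonincreasing. It satisfies $u\ge K\kappa R$, and $u(i)-u(i+1)\ge\sigma$ for $i<k+K$. Let $w(j)=\sum_{l=0}^{j-1}(p-\kappa\min\{l,R\})$.

Suppose that a string $S$ contains $i$ copies of $a$, $j$ copies of $b$, and $x$ distinct actions of $Q$. Write $S=W\oplus Y$, where $W$ is the longest prefix over $\{a,b\}$, and call $Y$ the \emph{tail}. If $W$ contains $i_W$ copies of $a$ and $j_W$ copies of $b$, define
\begin{align*}
z&=\min\{i_W,k\}+\min\{j_W,R\},\\
\psi(S)&=\kappa(z-k)_+\in[0,\kappa R],\\
F(S)&=1-(1-x/K)u(i)+w(j),
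\end{align*}
where $t_+=\max\{t,0\}$. For $|S|\le K$, set $f(S)=F(S)-x\psi(S)$.

At $a^i$ with $i<k$, the gains of $a$, $b$, and $q\in Q$ are $\theta^i/K$, $p$, and $\theta^i/K$. At $a^k\oplus b^j$ with $j<R$, they are $\sigma$, $p-\kappa j$, and $p-\kappa j$. Hence $G_K=a^k\oplus b^R$ is greedy, and
\begin{equation}\label{eq:value}
f(G_K)=1-\theta^k+Rp-\kappa\tbinom R2 .
\end{equation}
Any listing of $Q$ has value $1$.

\emph{Keeping only the penalty that the tests require.} Fix $m$ tests, and let $\mathcal Y$ consist of the tails of those with $\psi>0$. These tails have length less than $R$. Call $q\in Q$ \emph{marked} at $Y$ if, for some $Y'\preceq Y$, the string $Y'\oplus q$ is a prefix of a member of $\mathcal Y$.

At most $R+m$ actions are marked at any $Y$. Indeed, if $Y'\oplus q\preceq Y$, then $q$ is among the first $R$ actions of $Y$. Otherwise $Y'$ is the longest common prefix of $Y$ and the member of $\mathcal Y$ in question, so that member determines $q$.

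Let $\nu(Y)$ count the actions of $Q$ that occur in $Y$ and are marked at the prefix preceding their first occurrence. Then $\nu(Y)\le R+m$, and $\nu(Y)=x$ for $Y\in\mathcal Y$. For strings of all lengths, put
\[
h(S)=F(S)-\nu(Y)\psi(S).
\]
Then $h=f$ on the tests. The gain of a repeated action of $Q$ is zero, and the other gains are
\begin{align*}
\Delta_h(S,a)&=(1-x/K)(u(i)-u(i+1)),\\
\Delta_h(S,b)&=p-\kappa\min\{j,R\},\\
\Delta_h(S,q)&=u(i)/K-\psi(S)\,\mathbf 1[q\text{ is marked at }Y].
\end{align*}
The first two formulas hold because appending $a$ or $b$ changes $\psi$ only when the tail is empty, in which case $\nu=0$. All gains are nonnegative. None increases when $S$ is extended on the right, or when $a$ is put in front of $S$.

\emph{The extension.} Define
\[
h_t(S)=h(a^t\oplus S),\qquad\varphi(S)=\min_{t\ge0}h_t(S).
\]
The minimum is attained at some $t\le k$, since $h_t(S)$ is nondecreasing for $t\ge k$. We have $\varphi(\varnothing)=0$, and $\varphi$ is prefix monotone because each $h_t$ is.

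For diminishing returns, let $S\preceq S'$, and let $t$ and $t'$ be minimizers for $S\oplus c$ and $S'$, respectively. We must show that
\[
\varphi(S'\oplus c)+\varphi(S)\le h_t(S\oplus c)+h_{t'}(S').
\]
If $t\le t'$, bound the left side by $h_{t'}(S'\oplus c)+h_t(S)$ and use $\Delta_{h_{t'}}(S',c)\le\Delta_{h_t}(S,c)$. If $t>t'$, bound it by $h_t(S'\oplus c)+h_{t'}(S)$ and add the inequalities
\begin{align*}
\Delta_{h_t}(S',c)&\le\Delta_{h_t}(S,c),\\
h_t(S')-h_t(S)&\le h_{t'}(S')-h_{t'}(S).
\end{align*}

For postfix monotonicity, it suffices to put one action in front of $S$. For $a$, this only shrinks the range of the minimum. For $b$, we have
\[
h_t(b\oplus S)-h_t(S)\ge\sigma-(R+m)\kappa\ge0 .
\]
For $q\in Q$, we have $\psi(a^t\oplus q\oplus S)=0$, so $h_t(q\oplus S)\ge F(S)\ge\varphi(S)$. Therefore $\varphi\in\cS$.

Now let $|S|\le K$ and $t\le k$, and put $a^t$ in front of $S$. Since $x+z\le K$, this raises $F$ by at least $z\sigma t/K$. It raises $\psi$ by at most
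\[
\kappa\left[(z+t-k)_+-(z-k)_+\right]\le\kappa zt/k,
\]
where the case $z<k$ uses $(k-z)(k-t)\ge0$. By \eqref{eq:sigma} and $\nu\le R+m$, we get $h_t(S)\ge h(S)$. Hence $\varphi=h=f$ on the tests, and $f$ is $m$-consistent with $\cS$.

\emph{The loss.} From $\theta^R\le1-R/K+\binom R2/K^2$ we get
\begin{equation}\label{eq:cost}
1-\theta^k+Rp\le\beta_K+\tbinom R2\,p/K .
\end{equation}
So $\beta_K-f(G_K)\ge\binom R2(\kappa-p/K)$. For $m=\lfloor\mu K\rfloor$, take $R=\lceil\lambda K\rceil$ with $\lambda=(1-\mu)/5$. Then
\[
\frac p{K\kappa}\to\lambda+\frac{1-4\lambda}{1-\lambda}\le1-2\lambda ,
\]
and the limiting loss is at least $\lambda^3/e>(1-\mu)^3/340$. For $m=o(K)$, take $R=\lceil K/4\rceil$. Then \eqref{eq:value} tends to $1-\frac{45}{56}e^{-3/4}<0.621$. The last assertion follows from the first and Theorem~\ref{thm:threshold}.
\end{proof}

\subsection{The Asymptotic Loss for Set Functions}

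More conditions are valid for $\cP$ than for $\cS$, because diminishing returns then applies to whole blocks of actions. The loss is smaller, and we can determine it asymptotically.

\begin{Theorem}\label{thm:set}
Let $L=\ln\min\{m,K/m\}$. As $L\to\infty$,
\[
\beta_K-\rho_\cP(K,m)=(1+o(1))\,\frac{L^2}{2em^2}.
\]
\end{Theorem}

\begin{proof}
Throughout, $L$ is large.

\emph{The guarantee.} Let $f$ be $m$-consistent with $\cP$, scaled so that $f(O_K)=1$. Indexing by the number $r$ of remaining stages, put
\[
U_r=1-f(G_{K-r}),\qquad v_r=K(U_r-U_{r-1}).
\]
Greedy gains do not increase, so $0\le v_1\le\cdots\le v_K$.

Cut $O_K$ into consecutive blocks $B_l$, and let $M_l\preceq M$. Every $\varphi\in\cP$ satisfies
\begin{equation}\label{eq:levels}
\varphi(O_K)\le\varphi(M)+\sum_l\left(\varphi(M_l\oplus B_l)-\varphi(M_l)\right),
\end{equation}
because the right side is at least $\varphi(M\oplus O_K)$. This inequality holds for $f$ if all its strings are within the horizon, there are at most $m-4$ blocks, and the $M_l$ take at most two values.

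Put $n'=\lceil m/\sqrt L\rceil$, $n=m-4-n'\ge n'$, and $s=\lceil K/n'\rceil$. Write $\epsilon_r=v_r-U_0\ge-1$.

For $r\ge K/n$, use at most $n$ blocks of length at most $r$, with $M=M_l=G_{K-r}$. By \eqref{eq:block} and \eqref{eq:levels}, $U_r\le v_r$. It follows that $U_{r-1}\le\theta U_r$, and so
\begin{equation}\label{eq:early}
\epsilon_r\ge0,\qquad U_r\le\theta^{K-r}\qquad(r\ge K/n).
\end{equation}
In particular, $\epsilon_s\ge0$.

For $r<K/n$, take $M=G_K$. Use $n$ blocks of length $r$ with $M_l=G_{K-r}$. Cut the rest of $O_K$ into at most $n'$ blocks of length at most $s$, with $M_l=G_{K-s}$. This gives $KU_0\le nrv_r+(K-nr)v_s$, and hence
\begin{equation}\label{eq:late}
\epsilon_r\ge-\frac K{nr}\,\epsilon_s .
\end{equation}

Let $R=s+\lceil(L+2)K/n\rceil$. The sum of $1/r$ over $K/m^2<r<K/n$ is at most $1+\ln(m/n)+L\le L+2$. Apply \eqref{eq:late} in this range and $\epsilon_r\ge-1$ below it. Above it, apply \eqref{eq:early}, and use $\epsilon_r\ge\epsilon_s$ for $r\ge s$. Then
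\[
\sum_{r=1}^R\epsilon_r\ge-\frac K{m^2}+\left(R-s-\frac{(L+2)K}n\right)\epsilon_s\ge-\frac K{m^2}.
\]
Since $U_0=U_R-\frac1K\sum_{r\le R}v_r$, we obtain
\[
(1+R/K)\,U_0\le\theta^{K-R}+m^{-2}.
\]
Here $R\to\infty$ and $R/K=(1+o(1))L/m\to0$, so that
\[
\theta^{-R}=1+R/K+(1+o(1))R^2/(2K^2).
\]
Thus $\beta_K-f(G_K)=U_0-\theta^K\le(1+o(1))L^2/(2em^2)$.

\emph{The example.} Now put $R=\lceil KL/m\rceil$, $k=K-R$, $p=\theta^k/K$, and
\[
\tau=1/L,\qquad c=(1-2\tau)p/m,\qquad r_0=R/(\tau m).
\]
Let $D=\{d_1,\ldots,d_K\}$ and $D_i=\{d_1,\ldots,d_i\}$. Call $d_i$ \emph{early} if $i\le k$ and \emph{late} otherwise. For $A\subseteq D$ with $\ell$ late actions, put
\[
\psi(A)=\frac{c\,\ell}{K-|A|+r_0}\le\frac{cR}{r_0}\le\tau p .
\]
Let $w_i=\theta^{i-1}/K$ for $i\le k$, and $w_i=p-\psi(D_{i-1})$ for $i>k$. These weights are nonincreasing. Define
\[
F(S)=1-\Big(1-\frac xK\Big)\Big(1-\sum_{\substack{d_i\in S\\ i\le k}}w_i\Big)+\sum_{\substack{d_i\in S\\ i>k}}w_i ,
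\]
and set $f(S)=F(S)-x\psi(S\cap D)$ for $|S|\le K$. The gains of $F$ do not increase with $S$. The gain of a new action is at least $p$ on $Q$, at least $(1-x/K)p$ for an early action, and at least $(1-\tau)p$ for a late one.

For $f$ at $D_i$, each action of $Q$ has gain $w_{i+1}$, and $d_j$ has gain $w_j$ for $j>i$. So $G_K=(d_1,\ldots,d_K)$ is greedy, with
\[
f(G_K)=1-\theta^k+Rp-c\sum_{r=1}^R\frac{R-r}{r+r_0},
\]
whereas $f(Q)=1$. The sum is at least $R(\ln\frac R{1+r_0}-1)$. Moreover,
\[
\frac R{1+r_0}\ge\tfrac12\min\{R,\tau m\}\ge\tfrac12\tau e^L,
\]
so the sum is at least $(1-o(1))RL$. By \eqref{eq:cost},
\begin{align*}
\beta_K-f(G_K)&\ge\theta^k\left((1-o(1))\frac{RL}{Km}-\frac{R^2}{2K^2}\right)\\
&=(1-o(1))\frac{L^2}{2em^2}.
\end{align*}

\emph{Consistency of the example.} For $A\subseteq D$,
\[
\frac1{K-|A|+r_0}=\int_0^1t^{r_0-1}\prod_{d\in D}\big(t+(1-t)\mathbf 1[d\in A]\big)\,dt .
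\]
Expanding the product writes this as $\sum_{V\subseteq A}\lambda_V$, with constants $\lambda_V\ge0$. Consider triples $(q,d,V)$ with $q\in Q$, $d$ late, and $V\subseteq D$. Give such a triple weight $c\lambda_V$ and \emph{label} $d$, and say that it lies in $S$ if $\{q,d\}\cup V\subseteq S$. The penalty $x\psi(S\cap D)$ is the weight of the triples in $S$. If $|S|\le K$, then those with a given label weigh at most $cx/(K-y+r_0)\le c$.

Fix $m$ tests, and keep only the triples that lie in at least one test. The kept triples with a given label weigh at most $mc=(1-2\tau)p$. Let $h(S)$ be $F(S)$ minus the weight of the kept triples in $S$. Then $h$ is submodular on all subsets of $\bbA$, and $h=f$ on the tests. Its monotonization
\[
\varphi(S)=\min_{T\supseteq S}h(T)
\]
is monotone and submodular. This standard fact (see, e.g., \cite{Lov}) follows by applying submodularity to two minimizers. It remains to prove that $h(T)\ge h(S)$ whenever $|S|\le K$ and $T\supseteq S$. This gives both $\varphi(\varnothing)=0$ and $\varphi=f$ on the tests.

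Adding an action of $Q$ raises $h$ by at least $p-\tau p$, so we may assume $T\setminus S\subseteq D$. Let $S$ have type $(x,y)$ and contain $\ell\le\min\{y,R\}$ late actions. Put $t=|T\setminus S|$ and $r=K-y-t$. Each added early action raises $F$ by at least $py/K$. Each added late action raises $F$ by at least $\tau p$ more than the weight of all kept triples with its label. Hence
\[
h(T)-h(S)\ge pt\min\{\tau,y/K\}-E,
\]
where $E$ is the weight of the kept triples that lie in $T$ but not in $S$ and have their label in $S$. We have $E\le mc\ell$. Since $x\le r+t$, we also have
\[
E\le c\ell x\left(\frac1{r+r_0}-\frac1{r+t+r_0}\right)\le\frac{c\ell t}{r+r_0}.
\]
There are three cases.
\begin{itemize}
\item If $y\ge\tau K$, then $E\le cRt/r_0\le\tau pt$.
\item If $y<\tau K\le r$, then $E\le cyt/(\tau K)\le pty/K$, because $c\le p/m\le\tau p$.
\item If $y,r<\tau K$, then $t>(1-2\tau)K$, and so $E\le(1-2\tau)py\le pty/K$.
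\end{itemize}
In every case $h(T)\ge h(S)$.
\end{proof}

\emph{Remarks}
\begin{itemize}
\item When $m\to\infty$ and $m=o(K)$, we have $\rho_\cP(K,m)\to1-e^{-1}\approx0.632$, while $\rho_\cS(K,m)$ is eventually below $0.621$. Dependence on the order of the actions thus has a cost that is invisible in Theorem~\ref{thm:classical}.
\item Theorem~\ref{thm:threshold} also concerns certificates. If the greedy strategy misses the factor $\beta_K$, then some $K+2$ values of $f$ prove that $f$ has no extension in $\cS$. In general $K+1$ values do not suffice.
\end{itemize}

\section{Applications}

We now examine two ways in which one might hope to improve Theorem~\ref{thm:LCP}: changing its hypothesis, and changing the algorithm.

\subsection{Replacing $K$-GO-Concavity}

Condition \eqref{eq:GO} mentions only three values, but the strings at which it is imposed depend on $f$. Imposing it at all pairs of strings would remove this dependence, but would exclude members of $\cP$. For example, let $f$ count distinct actions, let $G_K$ consist of $K$ distinct actions, and let $O_K$ be its reversal. These strings are even greedy and optimal. Yet at $i=K-1$, condition \eqref{eq:GO} reads $K-1\ge K-1+1/K$.

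Theorem~\ref{thm:string} shows that no other short condition avoids both difficulties. Add to $K$-submodularity any family of conditions valid for $\cS$, each on $o(K)$ values. For large $K$, the resulting greedy guarantee is below $0.621$.

A valid replacement does exist if long conditions are accepted. Impose \eqref{eq:splice} on $f$, with arbitrary strings of lengths $i<K$ and $K$ in place of $G_i$ and $O_K$. Together with $K$-submodularity and $f(\varnothing)=0$, this gives the factor $\beta_K$. These conditions use at most $K+2$ values, which is the minimum by Theorem~\ref{thm:threshold}.

\subsection{Strategies Other Than Greedy}

For fixed $m$, a constant loss remains under any tie-breaking rule and, more generally, for any algorithm with few evaluations. The proof hides $Q$ in the manner of Nemhauser and Wolsey \cite{NW}; see also \cite{Von}. The new point is that $m$-consistency is preserved.

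\begin{Theorem}\label{thm:oracle}
For every $m\ge4$ there is $\delta>0$ such that the following holds for all large even $K$ and $|\bbA|=\lceil6K/\delta\rceil$. Consider a randomized algorithm for \eqref{eq:problem} that accesses $f$ through at most $2^{\delta K/2}$ evaluations. For some $f$ that is $m$-consistent with $\cP$, and hence with $\cS$, the expected value of its output is at most
\[
\left(1-e^{-1}-10^{-4}m^{-3}\right)f(O_K).
\]
\end{Theorem}

\begin{proof}
Put $\tau=1/(2m)$ and
\[
u(t)=e^{-t}+\frac{(t-1+\tau)_+^5}{1000\tau^2},\quad v=-u',\quad\bar v=2u-v .
\]
On $[0,1]$, the second term of $u$ and its first three derivatives are at most $0.06$. Since $0.18<e^{-1}$, both $v$ and $\bar v$ are positive and convex there, with negative derivatives. Both equal $e^{-t}$ for $t\le1-\tau$.

For a set of type $(x,y)$, write $\xi=x/K$ and $t=\min\{y/K,1\}$, and let
\[
F=1-u(t)+\xi v(t).
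\]
Among any $m$ tests, those with $t>1-\tau$ contain fewer than $\tau K$ actions of $Q$ each. Choose $Z\subseteq Q$ of size $K/2$ that contains all these actions. In \eqref{eq:H}, take $u_q(y)=v(t)$ for $q\in Z$ and $u_q(y)=\bar v(t)$ otherwise. Then
\[
H(S)=1-u(t)+\frac1K\sum_{q\in S\cap Q}u_q(y),
\]
which equals $F$ on the tests. So $F$ is $m$-consistent with $\cP$.

Take $\delta\in(0,1)$ so small that $v$ decreases on $[0,1+\delta]$, and put
\[
E(\xi,t)=\int_0^\xi\big(v(t+\min\{s,\delta\})-v(t)\big)\,ds .
\]
On $[0,1]^2$, the derivative $E_\xi$ is nonincreasing in $\xi$. Since $v$ has three continuous derivatives, $E_\xi$, $E_t$, $E_{\xi t}$, and $E_{tt}$ are at most $C\delta$ in absolute value, where $C$ depends only on $m$. Therefore both partial derivatives of
\[
J=E+e^2C\delta\,(1-e^{-\xi-t})
\]
are nonnegative and nonincreasing in each variable. Thus $J$ defines a member of $\cP$, and $f=F+J$ is $m$-consistent with $\cP$.

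We have $f(Q)\ge1$. If $|S|\le K$ and $x\le\delta K$, then $f(S)=g(|S|/K)$, where for $s\in[0,1]$,
\begin{align*}
g(s)&=1-u(s)+e^2C\delta(1-e^{-s})\\
&\le1-e^{-1}-\frac1{8000m^3}+e^2C\delta .
\end{align*}
Decrease $\delta$ so that $e^2C\delta\le10^{-5}m^{-3}$.

Choose $Q$ uniformly among the $K$-subsets of $\bbA$, and let $j=\lceil\delta K\rceil$. A fixed set of size at most $K$ has $x>\delta K$ with probability at most
\[
\tbinom Kj(K/|\bbA|)^j\le(e/6)^j\le2^{-\delta K}.
\]
Fix the random choices of the algorithm and run it with the answers $g(|S|/K)$, which do not depend on $Q$. With probability $1-o(1)$, all its queries and its output have $x\le\delta K$. In that event its run on $f$ is identical, and its output has value at most $\max_{[0,1]}g$. The expected ratio is thus at most $\max_{[0,1]}g+o(1)$, and some $Q$ gives the claim.
\end{proof}

\section{Conclusion}

We asked whether the within-horizon hypotheses of \cite{LCP15} can be replaced by conditions that follow from the classical hypotheses and are imposed at fixed strings. Such conditions preserve the greedy factor $\beta_K$ exactly when they may mention $K+2$ values. For strings, $(1-o(1))K$ values are needed even for the limiting factor. For set functions, the loss is asymptotic to $L^2/(2em^2)$ as $L=\ln\min\{m,K/m\}\to\infty$. We have not determined the exact size of the loss in Theorem~\ref{thm:string}, nor whether the order $m^{-3}$ in Theorem~\ref{thm:oracle} is the right one for the best algorithm.

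\end{document}
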